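# Markovian Plasticity Kernels: A Sharp Threshold for Averaging and a Universal Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of synaptic plasticity couple a slowly varying synaptic weight to fast cellular variables: a membrane potential and a vector of chemical traces, which decay exponentially and jump at each spike. Robert and Vignoud have stated that bounded jumps and positive decay rates give the fast variables a unique equilibrium, and that the weight then obeys an averaging principle. We show that both statements are false in this generality, and we find the exact bound on the Lipschitz constants of the jumps that guarantees them.

We assume that the activation function grows at most linearly and that the weight has locally Lipschitz dynamics in a compact interval not containing $0$. Let $\lambda$ and $\nu(w)$ be the pre- and post-synaptic firing rates at weight $w$. Consider the kernels with decay rates at least $\gamma_*$, jumps bounded above, and jump maps with Lipschitz constants $L_1,L_2\ge1$. All of them have a unique equilibrium at $w$ if and only if
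$$\lambda\ln L_1+\nu(w)\ln L_2\le\gamma_*.$$
If this holds for every $w$, the averaging principle is valid for continuous updates of polynomial growth. If it fails at the initial weight, the class contains a kernel, with four traces and smooth, bounded, positive jumps, for which averaging breaks down completely. On an initial time interval, and for almost every initial value of the traces, every probability distribution on the solutions of an explicit differential inclusion is a limit point of the slow variables.

**Contents.** 1. Introduction. 2. The Model and the Main Results. 3. Estimates for Fast Processes. 4. Kernels at or Below the Threshold. 5. Kernels Above the Threshold. 6. A Universal Kernel. References. Appendix A. Regularity of the Firing Rate.

## 1. Introduction

A synapse changes its strength over minutes or hours, in response to spikes whose relative timing is measured in milliseconds. In most models of spike-timing dependent plasticity (STDP), the two timescales are linked by a few *traces*. A trace is the concentration of a chemical component, calcium for instance, which jumps when one of the two neurons fires and leaks in between.

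Since traces leak quickly, one expects them to forget their past quickly. The weight should then feel only their equilibrium averages and follow an ordinary differential equation. This paper studies when this is guaranteed, and what can happen otherwise.

### 1.1. Markovian Plasticity Kernels

Robert and Vignoud [13] have given a general form to these models, the *kernels of class $\mathcal M$*. The traces form a vector $Z\in\mathbb R_+^\ell$ whose $j$th coordinate decays at rate $\gamma_j$. This vector jumps by $k_1(Z)$ at a pre-synaptic spike and by $k_2(Z)$ at a post-synaptic spike. When the weight is frozen at $w$, the membrane potential $X$ and the traces form a Markov process, the *fast process*. Two general results have been stated for this class. We use the numbering of the arXiv versions.

1. **Unique equilibrium.** If $k_1,k_2$ are bounded and all $\gamma_j$ are positive, the fast process has a unique invariant distribution $\Pi_w$. This is Proposition 8 of [13]. It is Proposition 25 of [14], where the $k_i$ are non-negative and of class $C_b^1$.
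2. **Averaging principle.** Under the latter hypotheses and some growth conditions, the slow variables are tight as the timescales separate, and every limit point solves the differential equation averaged against $\Pi_w$. This is Theorem 4 of [14] and Theorem 1 of [15].

A bound on the jumps prevents the traces from escaping to infinity. It does not make two copies of them approach each other, because a bounded jump can magnify a small difference. All our results concern the balance between this magnification and the leak.

### 1.2. Equilibrium and Averaging in the Literature

Contraction on average is a classical criterion for uniqueness of the equilibrium. See Diaconis and Freedman [5], and [2, 4] for piecewise deterministic processes. The case of strict inequality in our uniqueness theorem is an instance of this idea. For i.i.d. random maps, the critical case is studied by Peigné and Woess [12]. In the other direction, Benaïm and Strickler [3] obtain a second invariant distribution from a positive Lyapunov exponent at a common zero of randomly switched vector fields. Section 5 uses the same mechanism.

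Without uniqueness, the general theorems of Kurtz [11] and of Artstein and Vigodner [1] describe limit points by a time-dependent choice among the invariant distributions, which amounts to a differential inclusion. For finite fast chains with several ergodic classes, Freidlin and Koralov [7] and Goddard et al. [8] identify a single random limit. Time averages of smooth flows may fail to converge, as in Bowen's example [16], and [10] gives an averaging problem whose limit depends on the subsequence.

The idea of placing a countable dense family of behaviors on widely separated scales goes back to the universal laws of Doeblin [6]. We borrow it in Section 6. We know of no earlier example of a smooth slow-fast system whose limit points, from one initial state, are all the distributions on the solutions of a non-trivial differential inclusion.

### 1.3. Contributions

The results are stated in Section 2. They assume an activation function of at most linear growth, and locally Lipschitz weight dynamics in a compact interval not containing $0$. Let $L_i\ge1$ be a Lipschitz constant of $z\mapsto z+k_i(z)$, let $\gamma_*$ be a lower bound on the decay rates, and put
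$$\Lambda_L(w)=\lambda\ln L_1+\nu(w)\ln L_2-\gamma_*.$$

- If $\Lambda_L(w)\le0$, equality included, the equilibrium is unique (Theorem 2). If this holds for all $w$, the averaging principle is valid for continuous updates of polynomial growth (Theorem 4).
- If $\Lambda_L(w)>0$, uniqueness fails for some kernels with smooth, bounded, strictly positive jumps. Two traces can have three extremal equilibria, and three traces can have a continuum (Theorem 2). For an excitatory synapse and a neuron with full reset and positive activation, these numbers are optimal (Proposition 3).
- If $\Lambda_L(w_0)>0$ at the initial weight, the failure is as large as possible. Our main result, Theorem 5, gives one such kernel with four traces and determines all its limit points. They comprise every distribution on an infinite-dimensional family of paths.

The tightness results of [14] are not in question. Nor is uniqueness for the classical pair-based, triplet and calcium-based rules with exponentially decaying traces, for which $L_1=L_2=1$. Our counterexamples are built for the purpose. They use equal decay rates and an invariant line, and we make no claim about generic kernels.

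## 2. The Model and the Main Results

### 2.1. Definitions and Notations

Pre-synaptic spikes form a Poisson process $N_1$ of rate $\lambda>0$. Given an independent Poisson process $\mathcal P$ of rate $1$ on $\mathbb R_+^2$, post-synaptic spikes form the point process
$$N_2(dt)=\mathcal P\big((0,\beta(X(t-))],dt\big).$$
We write $N_i(t)=N_i((0,t])$, and $(\mathcal F_t)$ for the filtration of $N_1$ and $\mathcal P$.

For $\varepsilon\in[0,1]$, the process $U=(X,Z,\Omega_p,\Omega_d,W)$ has values in $\mathbb R\times\mathbb R_+^\ell\times\mathbb R_+^2\times K_W$ and solves
$$
\begin{cases}
dX(t)=-X(t)\,dt+W(t)N_1(dt)-g(X(t-))N_2(dt),\\
dZ(t)=(-\gamma\odot Z(t)+k_0)\,dt+k_1(Z(t-))N_1(dt)+k_2(Z(t-))N_2(dt),\\
d\Omega_a(t)=\varepsilon\big(-\alpha\Omega_a(t)\,dt+\Gamma_a(dt)\big),\qquad a\in\{p,d\},\\
dW(t)=\varepsilon M(\Omega_p(t),\Omega_d(t),W(t))\,dt.
\end{cases}\tag{1}
$$
Here $\alpha>0$, $\odot$ is the coordinatewise product, and the inputs for potentiation and depression are
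$$\Gamma_a(dt)=n_{a,0}(Z(t))\,dt+n_{a,1}(Z(t-))N_1(dt)+n_{a,2}(Z(t-))N_2(dt).$$
A *kernel* is the collection $(\ell,\gamma,(k_i),(n_{a,i}))$, where $k_0\in\mathbb R_+^\ell$, the updates $n_{a,i}$ are non-negative, and the jump maps $J_i(z)=z+k_i(z)$, $i=1,2$, send $\mathbb R_+^\ell$ into itself. The initial state $(x_0,z_0,\omega_{0,p},\omega_{0,d},w_0)$ is deterministic and does not depend on $\varepsilon$.

The following assumptions are in force throughout.

**Assumptions A**

- (a) $\beta$ is continuous and non-negative, it vanishes on $(-\infty,-c_\beta]$ for some $c_\beta\ge0$, and $\beta(x)\le C_\beta(1+|x|)$.
- (b) $g$ is continuous and $0\le g(x)\le\max(c_g,x)$ for some $c_g\ge0$.
- (c) $K_W$ is a compact interval with $0\notin K_W$, and $M$ is locally Lipschitz. For all non-negative càdlàg $h_p,h_d$ and every initial point in $K_W$, the equation $w'=M(h_p,h_d,w)$ has a solution that stays in $K_W$.

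An example for (c) is the multiplicative rule
$$M(\omega_p,\omega_d,w)=(A_p-w)\omega_p-(w-A_d)\omega_d,\qquad K_W=[A_d,A_p]\subset(0,\infty).\tag{2}$$

**Definition 1.** For $\gamma_*>0$ and $L=(L_1,L_2)\in[1,\infty)^2$, the class $\mathcal K(\gamma_*,L)$ consists of the kernels, of any dimension $\ell$, such that:

- $\gamma_j\ge\gamma_*$ for all $j$;
- the coordinates of $k_1,k_2$ are bounded above, and $J_i$ is $L_i$-Lipschitz for the Euclidean norm;
- the $n_{a,i}$ are continuous, with polynomial growth.

Such a kernel is *regular* if $k_0=0$, the functions $k_1,k_2,n_{a,i}$ are $C^\infty$ and bounded together with all their derivatives, and every coordinate of $k_1$ and $k_2$ is at least $1$.

Regular kernels, with $M$ as in (2), satisfy the hypotheses of both statements recalled in Section 1.1.

The solution of (1) is built from one spike to the next. It does not explode, by Lemma 6 below, and it is a strong Markov process. For $\varepsilon=0$ and $w_0=w$, the pair $(X,Z)$ is the fast process $(X^w,Z^w)$, with semigroup $(P_t^w)$. For $\varepsilon>0$, the slow variables are
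$$Q_\varepsilon(t)=(\Omega_{\varepsilon,p}(t),\Omega_{\varepsilon,d}(t),W_\varepsilon(t))=(\Omega_p,\Omega_d,W)(t/\varepsilon).$$
This is the scaling of [14, 15]. We have
$$\Omega_{\varepsilon,a}(t)=\omega_{0,a}-\alpha\int_0^t\Omega_{\varepsilon,a}(s)\,ds+\varepsilon\Gamma_a((0,t/\varepsilon]),\qquad W_\varepsilon(t)=w_0+\int_0^tM(Q_\varepsilon(s))\,ds.\tag{3}$$

The process $X^w$ is itself Markov and does not depend on the kernel. By Lemma 8 it has a unique invariant distribution $\pi_w$. Its firing rate is $\nu(w)=\pi_w(\beta)$. We set
$$\Lambda_L(w)=\lambda\ln L_1+\nu(w)\ln L_2-\gamma_*,\qquad S_L(t)=N_1(t)\ln L_1+N_2(t)\ln L_2-\gamma_*t.$$

We use three standard facts. Every invariant distribution is a mixture of extremal ones. Distinct extremal ones are mutually singular. The restriction of an invariant distribution to an absorbing set, or to its complement, is an invariant measure. The letters $C$ and $c$ denote positive constants that may change from line to line.

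### 2.2. Equilibrium of Fast Processes

**Theorem 2 (Threshold for Uniqueness).** *Let $w\in K_W$.*

*(a) If $\Lambda_L(w)\le0$, the fast process of every kernel of $\mathcal K(\gamma_*,L)$ has exactly one invariant distribution $\Pi_w$.*

*(b) If $\Lambda_L(w)>0$, the class contains a regular kernel with $\ell=2$ and at least three extremal invariant distributions. It also contains a regular kernel with $\ell=3$ and a continuum of them.*

**Proposition 3 (Small Dimensions).** *Suppose that $w>0$, $g(x)=\max(x,0)$, and $\beta>0$ on $(0,\infty)$. Whatever $\gamma_*$ and $L$, the fast process of a regular kernel has exactly one invariant distribution if $\ell=1$, and at most three extremal ones if $\ell=2$.*

### 2.3. Limits of the Slow Variables

Tightness and limit points refer to convergence in distribution in the Skorokhod space as $\varepsilon\to0$.

**Theorem 4 (Averaging Principle).** *Suppose that $\Lambda_L\le0$ on $K_W$. For every kernel of $\mathcal K(\gamma_*,L)$, the family $(Q_\varepsilon)$ is tight, and every limit point satisfies*
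$$\omega_a'=-\alpha\omega_a+\Psi_a(w),\quad a\in\{p,d\},\qquad w'=M(\omega_p,\omega_d,w),\tag{4}$$
*where $\Psi_a(w)=\int\big(n_{a,0}(z)+\lambda n_{a,1}(z)+\beta(x)n_{a,2}(z)\big)\Pi_w(dx,dz)$.*

For $\rho\in[1,\infty)^2$, write $\rho\prec L$ if, for each $i$, either $\rho_i<L_i$ or $\rho_i=L_i=1$. If $\Lambda_L(w)>0$, then $\Lambda_\rho(w)>0$ for some $\rho\prec L$.

Let $\mathbb F$ be the set of pairs $f=(f_p,f_d)$ of non-decreasing $1$-Lipschitz functions on $\mathbb R_+$ that vanish at $0$. It is compact for the distance $\sup_xe^{-x}|f(x)-\tilde f(x)|$. For $f\in\mathbb F$, consider the system
$$
\begin{cases}
\omega_a(t)=\omega_{0,a}-\alpha\displaystyle\int_0^t\omega_a(s)\,ds+f_a\Big(\max_{s\le t}\int_0^s\Lambda_\rho(w(u))\,du\Big),\qquad a\in\{p,d\},\\[2mm]
w(t)=w_0+\displaystyle\int_0^tM(\omega_p(s),\omega_d(s),w(s))\,ds.
\end{cases}\tag{5}
$$
By Lemma 13, it has a unique continuous solution $q^f=(\omega_p,\omega_d,w)$, which depends continuously on $f$.

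**Theorem 5 (A Universal Kernel).** *Let $\rho\prec L$. There are a regular kernel of $\mathcal K(\gamma_*,L)$ with $\ell=4$ and a closed Lebesgue-null set $\mathcal Z\subset\mathbb R_+^4$, both depending only on $(\gamma_*,\rho,L)$, with the following property.*

*For every initial state with $z_0\notin\mathcal Z$ and $\Lambda_\rho(w_0)>0$, the family $(Q_\varepsilon)$ is tight. Its limit points are exactly the processes $q^F$, where $F$ is a random element of $\mathbb F$ with an arbitrary distribution.*

**Remarks.**

1. Suppose that $\Lambda_\rho>0$ on $K_W$. This holds for every neuron when $\rho_1>e^{\gamma_*/\lambda}$. The argument of $f_a$ in (5) is then an increasing $C^1$ change of time. So the $q^f$ are exactly the absolutely continuous solutions, from the given initial state, of
$$\omega_a'+\alpha\omega_a\in[0,\Lambda_\rho(w)],\quad a\in\{p,d\},\qquad w'=M(\omega_p,\omega_d,w).\tag{6}$$
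Every distribution on these solutions is a limit point. If only $\Lambda_\rho(w_0)>0$, the same holds on some interval $[0,t_1]$ with $t_1>0$, since $\Lambda_\rho$ is continuous and $w$ has bounded speed.

2. Equation (4) cannot be saved by selecting one invariant distribution for each $w$. Take $M$ as in (2), $\omega_{0,p}=\omega_{0,d}=0$ and $w_0<A_p$. For $f(x)=(x,0)$ and for $f(x)=(x/2,0)$, the weight increases through the same values near $w_0$. The first path requires $\Psi_p=\Lambda_\rho$ there, and the second requires $\Psi_p=\Lambda_\rho/2$.

3. The running maximum in (5) is a long-term memory held by the fast variables. If the weight enters a region where $\Lambda_\rho<0$, the inputs stop. They can resume only when the integral of $\Lambda_\rho$ has regained its previous maximum.

4. We do not know whether four traces are necessary in Theorem 5.

## 3. Estimates for Fast Processes

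In this section the kernel belongs to some class $\mathcal K(\gamma_*,L)$, with no condition on $\Lambda_L$. Put $\overline w=\max_{K_W}|w|$.

**Lemma 6 (Domination and Continuity).**

*(i) For initial states in a bounded set and $\varepsilon\in[0,1]$, there are common bounds $|X|\le\overline X$, $|Z|\le\overline Z$ and $N_1+N_2\le\overline N$, where $\overline N$ is a point process. The variables $\overline X(t)$, $\overline Z(t)$ and $\overline N((t,t+1])$ have moments of every order, bounded uniformly in $t$.*

*(ii) Let $\varepsilon_n\to0$, with $\varepsilon_n\ge0$, and let the initial states $u_n$ converge to $u$. Almost surely, for every $T$ and all large $n$, the spikes of the $n$th system in $[0,T]$ coincide with those of the system with $\varepsilon=0$ started at $u$. Moreover $(X,Z,W)$ converges uniformly on $[0,T]$.*

*Proof.* A post-synaptic spike never increases $X$. It occurs only when $X>-c_\beta$, so it leaves $X\ge-c_\beta-c_g$. Considering the last such spike before $t$ for the lower bound, we get
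$$|X(t)|\le|x_0|e^{-t}+c_\beta+c_g+\overline w\int_{(0,t]}e^{-(t-s)}N_1(ds).\tag{7}$$
Let $\overline X$ be the right-hand side, with $|x_0|e^{-t}$ replaced by a constant. It is a constant plus a Poisson shot noise, so its moments are bounded.

Let $\overline N$ consist of $N_1$ and of the points of $\mathcal P$ below the curve $C_\beta(1+\overline X(t-))$. Given $N_1$, the latter points form a Poisson process, which gives the moment bounds for $\overline N$. The coordinates of $Z$ are non-negative and their jumps are bounded above, so we can take
$$\overline Z(t)=C+C\int_{(0,t]}e^{-\gamma_*(t-s)}\overline N(ds).$$
Minkowski's inequality over unit intervals bounds its moments.

For (ii), these bounds control $\Omega_p,\Omega_d$ on $[0,T]$ uniformly in $n$. Hence the weight converges uniformly to the constant $w$ given by $u$. Finitely many points of $\mathcal P$ lie below the dominating curve before time $T$, and almost surely none lies on the graph of the predictable function $\beta(X^w(t-))$. The claim follows by induction over the points of $\overline N$, since $\beta,g,k_1,k_2$ are continuous. ∎

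Lemma 6 has two immediate consequences. First, $(v,w)\mapsto P_t^wG(v)$ is continuous when $G$ is continuous with polynomial growth. Second, if $n$ has polynomial growth, replacing $N_i(ds)$ by its compensator in $\varepsilon\int_0^{t/\varepsilon}n(Z(s-))N_i(ds)$ changes this process by a martingale of variance $O(\varepsilon t)$. By Doob's inequality, this change is negligible on bounded time intervals.

**Lemma 7 (Time Averages).** *Let $V$ stand for either $X$ or $(X,Z)$.*

*(i) If $(v_n)$ is bounded, $w_n\to w$ and $T_n\to\infty$, the measures $\mu_n=T_n^{-1}\int_0^{T_n}P_t^{w_n}(v_n,\cdot)\,dt$ have bounded moments of every order. Their limit points are invariant for $V^w$.*

*(ii) Suppose that $V^w$ has a unique invariant distribution for each $w\in K_W$. Let $G$ be continuous with polynomial growth, and let $\overline G(w)$ be its equilibrium mean. Then $\overline G$ is continuous and, for each $t_1$,*
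$$\sup_{t\le t_1}\Big|\varepsilon\int_0^{t/\varepsilon}G(V(s))\,ds-\int_0^t\overline G(W_\varepsilon(s))\,ds\Big|\longrightarrow0\quad\text{in probability.}$$

*Proof.* The moment bounds come from Lemma 6. For bounded continuous $G$,
$$|\mu_n(P_t^{w_n}G)-\mu_n(G)|\le2t\|G\|_\infty/T_n,$$
and $P_t^{w_n}G\to P_t^wG$ locally uniformly. This proves (i).

For (ii), let $\phi_T(v,w)=T^{-1}\int_0^TP_t^wG(v)\,dt$. By (i), $\phi_{T_n}(v_n,w_n)\to\overline G(w)$ for all sequences as in (i). Choosing $T_n$ so large that $\phi_{T_n}(v,w_n)$ is within $1/n$ of $\overline G(w_n)$ shows that $\overline G$ is continuous. It follows that $\phi_T(v,w)-\overline G(w)\to0$ uniformly on compact sets.

Fix $\eta>0$. Since $\mathbb E\,\Omega_a(t)\le C(1+\varepsilon t)$, there is a compact set $\mathcal C$ such that $\mathbb P(U(t)\notin\mathcal C)\le\eta^2$ for all $\varepsilon$ and all $t\le t_1/\varepsilon$. Choose $T$ with $|\phi_T-\overline G|\le\eta$ on $\mathcal C$, and set
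$$\Delta_j=\int_{jT}^{(j+1)T}\big(G(V(s))-\overline G(W(s))\big)\,ds.$$
The integrand is bounded in $L^2$ by a constant $C_0$ independent of $\eta$, $T$ and $\varepsilon$.

By Lemma 6(ii), compactness and the Markov property, for small $\varepsilon$ we have $|\mathbb E[\Delta_j\mid\mathcal F_{jT}]|\le2\eta T$ on $\{U(jT)\in\mathcal C\}$. The Cauchy–Schwarz inequality on the complement then gives
$$\mathbb E\big|\mathbb E[\Delta_j\mid\mathcal F_{jT}]\big|\le(2+C_0)\eta T.$$
There are at most $t_1/(\varepsilon T)$ complete blocks. After multiplication by $\varepsilon$, their conditional means contribute at most $(2+C_0)\eta t_1$ in $L^1$. The centered terms are martingale differences, and contribute $O(\sqrt\varepsilon)$ by Doob's inequality. The last, incomplete block also contributes $O(\sqrt\varepsilon)$, as one sees by bounding the square of a maximum over blocks by the sum of squares. Let $\varepsilon\to0$, and then $\eta\to0$. ∎

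**Lemma 8 (The Membrane Potential).** *Let $I_w$ be the interval with endpoints $w/3$ and $2w/3$.*

*(i) For each $r$ and all large $T$, there is $c>0$ such that, for $|x|\le r$ and $w\in K_W$,*
$$\mathbb P_x\big(X^w(T)\in dy,\ N_1(T)=1,\ N_2(T)=0\big)\ge c\,\mathbf 1_{I_w}(y)\,dy.\tag{8}$$

*(ii) $X^w$ has a unique invariant distribution $\pi_w$. Uniformly in $w\in K_W$ and in Borel functions $G$ with $|G(x)|\le1+|x|$,*
$$|P_t^wG(x)-\pi_w(G)|\le Ce^{-ct}(1+|x|).\tag{9}$$

*(iii) From any initial point, $N_2(t)/t\to\nu(w)$ almost surely, and $\mathbb E N_2(t)/t\to\nu(w)$.*

*Proof.* Let $b$ be the maximum of $\beta$ on $\{|y|\le r+\overline w\}$. Consider the event that $N_1$ has exactly one point $\tau$ in $[0,T]$ and that $\mathcal P$ has none in $[0,b]\times[0,T]$. Given this event, $N_2(T)=0$, the time $\tau$ is uniform, and
$$X^w(T)=xe^{-T}+we^{-(T-\tau)}.$$
For large $T$, this variable has density at least $1/(T\overline w)$ on $I_w$. This proves (i).

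We use Harris' theorem in the form of [9]. Suppose that a Markov kernel $P$ and a function $\mathcal U\ge0$ satisfy $P\mathcal U\le\theta\,\mathcal U+B$ with $\theta<1$. Suppose also that $P(x,\cdot)\ge c'm$ on $\{\mathcal U\le r\}$, for a probability $m$, some $c'>0$ and some $r>2B/(1-\theta)$. Then $P$ has a unique invariant distribution, and $P^n$ converges to it geometrically in the norm weighted by $1+\mathcal U$. The constants depend only on $\theta,B,r,c'$.

By (7) and (8), this applies to $P_T^w$ with $\mathcal U(x)=|x|$, $B=c_\beta+c_g+\lambda\overline w$, $r=4B$ and $T$ large. The constants are uniform in $w$ because $0\notin K_W$. Uniqueness makes $\pi_w$ invariant for the whole semigroup, and (7) extends the estimate to all times. This proves (ii).

The convergence of the mean in (iii) follows from (9). Under $\pi_w$, the ratio $N_2(t)/t$ converges almost surely by the ergodic theorem. The limit is $\nu(w)$, since the compensator of $N_2$ has variance $O(t)$ by (9), and so has the compensated process. The probability $p(x)$ of this convergence, starting from $x$, satisfies $p=P_t^wp$. Hence $p\equiv\pi_w(p)=1$ by (9). ∎

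## 4. Kernels at or Below the Threshold

### 4.1. Proof of Theorem 2(a)

Existence follows from Lemma 7(i). Suppose that $\Pi\ne\Pi'$ are both invariant. Both have first marginal $\pi_w$, so there is a distribution of $(X,Z,Z')$ under which $(X,Z)$ has law $\Pi$ and $(X,Z')$ has law $\Pi'$.

Let $Z$ and $Z'$ be driven by the same spikes. The triple is the fast process of a kernel of dimension $2\ell$, so it is a Feller process. Its time-averaged laws keep the marginals $\Pi$ and $\Pi'$. They are therefore tight, and any limit point is invariant. Such a limit point is not carried by the absorbing set $\{z=z'\}$. Conditioning on the complement gives a stationary process with $Z(t)\ne Z'(t)$ for all $t$.

Set $D(t)=\ln|Z(t)-Z'(t)|$. Between spikes, $D$ decreases at rate at least $\gamma_*$. At a spike of type $i$, it increases by at most $\ln L_i$. Thus
$$\Delta(t)=S_L(t)-D(t)+D(0)$$
is non-decreasing, with stationary increments. By stationarity, $(D(n)-D(0))/n\to0$ in probability, so $\Delta(n)/n\to\Lambda_L(w)$ in probability. The ergodic theorem gives
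$$0\le\mathbb E\Delta(1)=\Lambda_L(w).$$
This is a contradiction if $\Lambda_L(w)<0$.

If $\Lambda_L(w)=0$, then $\Delta\equiv0$, that is, $D(t)=D(0)+S_L(t)$. So the Markov process $(X^w(t),D(0)+S_L(t))$ on $\mathbb R^2$ has an invariant distribution, and hence an extremal one, $\mu$. Its semigroup commutes with translations of the second coordinate. The translate $\mu'$ of $\mu$ by $\gamma_*$ is therefore extremal too.

Choose $r$ with $\mu(|x|\le r)>0$. Let $m$ be the second marginal of the restriction of $\mu$ to $\{|x|\le r\}$, and let $m_T$ be its translate by $\ln L_1-\gamma_*T$. By (8), for all large $T$,
$$\mu\ge c_T\,\mathbf 1_{I_w}(y)\,dy\otimes m_T,\qquad c_T>0.$$
The same inequality at time $T+1$, translated by $\gamma_*$, reads
$$\mu'\ge c_{T+1}\,\mathbf 1_{I_w}(y)\,dy\otimes m_T.$$
So $\mu$ and $\mu'$ are not mutually singular, and they must be equal. This is impossible, since no probability on $\mathbb R^2$ is invariant under a non-zero translation. ∎

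### 4.2. Proof of Theorem 4

By Theorem 2(a), Lemma 7(ii) applies to $V=(X,Z)$. Hence $\Psi_a$ is continuous on $K_W$ and, after compensation of the spikes,
$$\varepsilon\Gamma_a((0,t/\varepsilon])-\int_0^t\Psi_a(W_\varepsilon(s))\,ds\longrightarrow0$$
in probability, locally uniformly in $t$. The inputs in (3) are thus asymptotically close to functions with a fixed Lipschitz constant. Since $M$ is locally bounded, $(Q_\varepsilon)$ is tight and its limit points are continuous. Passing to the limit in (3) gives (4). ∎

## 5. Kernels Above the Threshold

### 5.1. A Family of Kernels

The kernels of this section multiply small differences between traces by $\rho_i$ at each spike of type $i$. The leak changes the size of the vector of differences but not its direction, and the direction will carry the memory.

Fix $\rho\prec L$. Choose $r_0\in(0,1)$ and a $C^\infty$ function $\kappa$ on $\mathbb R_+$ such that:

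- $\kappa=0$ on $[0,r_0]$, $\kappa'>0$ on $(r_0,1]$, and $\kappa(1)=1$;
- $\kappa\ge1$ on $[1,\infty)$, and $\kappa=1$ near infinity;
- $|r\kappa'(r)|\le1/\max(1,\ln\rho_1,\ln\rho_2)$ for all $r$.

The last condition can be met by stretching any function with the first two properties in the variable $\ln r$.

Put $h_i(r)=r\rho_i^{1-\kappa(r)}$, so that $h_i'=\rho_i^{1-\kappa}(1-r\kappa'\ln\rho_i)$. Using $1+\ln\rho_i\le\rho_i$ where $\kappa'<0$, we get
$$0\le h_i'\le\rho_i,\qquad r\le h_i(r)\le1\ \text{ for }r\le1,\qquad h_i(r)\le r\ \text{ for }r\ge1.\tag{10}$$
Let $\chi_i$ be the product of $\kappa\ln\rho_i$ with a smooth, non-negative, compactly supported function equal to $1$ on $[0,1]$.

Identify the hyperplane of $\mathbb R^\ell$ orthogonal to $\mathbf 1=(1,\dots,1)$ isometrically with $\mathbb R^{\ell-1}$. Denote by $y$ the orthogonal projection of $z$ onto it. Let $(\Theta_\tau)$ be a family of maps of the unit sphere of $\mathbb R^{\ell-1}$ into itself, jointly smooth in $\tau$ and in the point, with $\Theta_0$ the identity. For $\delta,B>0$, define
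$$H_i(y)=h_i(|y|)\,\Theta_{\delta\chi_i(|y|)}\big(y/|y|\big),\qquad k_i(z)=B\mathbf 1+H_i(y)-y,\tag{11}$$
with $H_i(0)=0$. Take $k_0=0$ and all decay rates equal to $\gamma_*$.

The map $H_i$ equals $\rho_iy$ near $0$ and equals $y$ near infinity. So $k_i$ is smooth and bounded together with its derivatives, and its coordinates are at least $1$ when $B$ is large.

If $\rho_i=1$, then $H_i$ is the identity. Otherwise $\rho_i<L_i$. For $\delta=0$, the singular values of the differential of $H_i$ are among $h_i'(r)$ and $h_i(r)/r$, which are at most $\rho_i$. As $\delta\to0$, this differential converges uniformly, because $\delta$ acts only on a compact annulus. Hence $H_i$ is $L_i$-Lipschitz for small $\delta$. The same is true of $J_i$, which acts as $H_i$ on the hyperplane and as a translation on $\mathbb R\mathbf 1$. We fix such $B$ and $\delta$.

The projection $Y(t)$ of $Z(t)$ decays at rate $\gamma_*$ and jumps to $H_i(Y(t-))$ at a spike of type $i$. Put $R(t)=|Y(t)|$ and
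$$A(t)=\sum_{i=1,2}\int_{(0,t]}\chi_i(R(s-))\,N_i(ds).$$
The next lemma says that, up to a bounded error, $A$ is the compensating term in the Skorokhod reflection of $S_\rho$.

**Lemma 9 (Running Maximum).** *Suppose that $R(0)>0$, and let $t_0=\max(0,\ln R(0))/\gamma_*$. Then $R\le1$ on $[t_0,\infty)$ and*
$$\sup_{t\ge0}\Big|A(t)-\sup_{s\le t}S_\rho(s)\Big|\le C\big(1+\overline N((0,t_0])\big),$$
*where $C$ does not depend on $\varepsilon$.*

*Proof.* By (10), $R(t)\le\max(1,R(0)e^{-\gamma_*t})$. On $[0,t_0]$, the three processes $\ln R$, $S_\rho$ and $A$ are bounded by $C(1+\overline N((0,t_0]))$.

After $t_0$, a spike of type $i$ adds $\ln\rho_i-\chi_i(R(t-))$ to $\ln R$. Therefore
$$A(t)=S_\rho(t)-\ln R(t)+c_0,\qquad t\ge t_0,$$
with a random constant $c_0$ obeying a bound of the same form. Since $A$ is non-decreasing and $R\le1$, we have $A(t)\ge S_\rho(s)+c_0$ for $t_0\le s\le t$. This gives the lower bound.

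If $A$ has no jump in $(t_0,t]$, then $A(t)=A(t_0)$, while $\sup_{s\le t}S_\rho(s)\ge0$. Otherwise let $s$ be its last jump in this interval. Then $R(s)\ge R(s-)>r_0$, so $A(t)=A(s)\le S_\rho(s)-\ln r_0+c_0$. This gives the upper bound. ∎

### 5.2. Proof of Theorem 2(b)

Choose $\rho\prec L$ with $\Lambda_\rho(w)>0$. In (11), let every $\Theta_\tau$ be the identity. The updates play no role here, and we take them constant. The set $\{y=0\}$ and the sets $\{y\in(0,\infty)e\}$, for unit vectors $e$, are disjoint and absorbing.

By Lemma 7(i), the first set carries an invariant distribution. Starting instead from $Y(0)=e$ gives an invariant distribution $\Pi$ carried by $\{y\in[0,\infty)e\}$. Along the corresponding sequence of times, Lemmas 8 and 9 give
$$\int\big(\lambda\chi_1(|y|)+\beta(x)\chi_2(|y|)\big)\,\Pi(dx,dz)=\lim_n\frac{\mathbb EA(T_n)}{T_n}\ge\lim_n\frac{\mathbb ES_\rho(T_n)}{T_n}=\Lambda_\rho(w)>0.$$
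Since $\chi_i(0)=0$, the distribution $\Pi$ charges $\{y\in(0,\infty)e\}$.

Each of the absorbing sets therefore carries an extremal invariant distribution. There are two unit vectors when $\ell=2$, and a circle of them when $\ell=3$. ∎

**Remark.** The condition $\kappa'(1)>0$ is used only in Section 6. If we take $\kappa=1$ on $[1,\infty)$ instead, the same proof applies to a single trace with the non-negative jumps $k_i(z)=h_i(z)-z$, and gives two invariant distributions. Thus non-uniqueness needs no coincidence between decay rates if the jumps may vanish at $0$.

### 5.3. Proof of Proposition 3

Existence follows from Lemma 7(i). The negative part of $X^w$ decays to $0$, so every invariant distribution is carried by $\{x\ge0\}$.

Start from $(x,z)$ with $x\ge0$. Consider the event that the first spike is pre-synaptic, at time $t$, and the second is post-synaptic, at time $t+t'$. On this event $(t,t')$ has a positive density on $(0,\infty)^2$. The state after the second spike is $(0,J_2(\zeta))$, where
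$$\zeta=e^{-\gamma t'}\odot J_1(e^{-\gamma t}\odot z).$$
Let $m_z$ be the conditional law of $\zeta$.

Take finitely many distinct extremal invariant distributions, carried by disjoint Borel sets $B_j$. Let $\widetilde B_j$ be the set of states from which, almost surely, the process spends Lebesgue-almost all its time in $B_j$. The sets $\widetilde B_j$ are disjoint, and each has full measure for its distribution. By the strong Markov property, a process started in $\widetilde B_j$ is still there after its second spike. Choose $(x_j,z^j)\in\widetilde B_j$ with $x_j\ge0$. The measures $m_{z^j}$ are then pairwise singular.

If $\ell=1$, then $J_1\ge1$ implies that every $m_z$ has a positive density on $(0,1)$. So there is only one extremal distribution.

If $\ell=2$, the function $\vartheta(\zeta)=\gamma_1^{-1}\ln\zeta_1-\gamma_2^{-1}\ln\zeta_2$ is constant between spikes, and $(\vartheta,\zeta_1)$ are coordinates on the open quadrant. The function
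$$p_z(t)=\vartheta\big(J_1(e^{-\gamma t}\odot z)\big)$$
is smooth and tends to $\vartheta_0=\vartheta(J_1(0))$ as $t\to\infty$. Given $t$, we have $\vartheta(\zeta)=p_z(t)$, and $\zeta_1$ has a positive density on $(0,1)$. At least one of three cases occurs.

- The function $p_z$ takes a value above $\vartheta_0$. Its range then contains some interval $(\vartheta_0,\vartheta_0+\eta)$. A smooth function maps null sets to null sets, so Lebesgue measure on $(\vartheta_0,\vartheta_0+\eta)\times(0,1)$ is absolutely continuous with respect to $m_z$.
- It takes a value below $\vartheta_0$. The same holds with $(\vartheta_0-\eta,\vartheta_0)$.
- It is constant. Then $\delta_{\vartheta_0}\otimes\mathbf 1_{(0,1)}(\zeta_1)\,d\zeta_1$ is absolutely continuous with respect to $m_z$.

Two points in the same case give measures that are not mutually singular. Hence there are at most three extremal distributions. ∎

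## 6. A Universal Kernel

We now take $\ell=4$ and choose the maps $\Theta_\tau$ on the two-dimensional sphere. The direction of $Y$ will spiral towards the equator, and its longitude will determine the updates. Early spikes select one spiral at random. The speed along each spiral is designed so that, at suitable scales, the direction lingers at prescribed longitudes in a prescribed order.

### 6.1. Construction

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Away from the equator and the poles, define coordinates $(\sigma,\xi)\in\mathbb R\times\mathbb T$ on each hemisphere by
$$\frac{y_1+\mathrm iy_2}{|y_3|}=e^{\sigma+\mathrm i\theta},\qquad\xi=\theta-\sigma.$$
Thus $\theta$ is the longitude, and $\xi$ labels spirals going from the pole ($\sigma=-\infty$) to the equator ($\sigma=+\infty$). The two hemispheres are treated identically. The exceptional set of Theorem 5 is
$$\mathcal Z=\{z:\ y_3=0\ \text{ or }\ y_1=y_2=0\}.$$

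**The updates.** Choose a smooth map $\psi:\mathbb T\to[0,1]^2$ that equals each of the four points of $\{0,1\}^2$ on some closed arc of length $1$. Let $\widehat\psi=(\widehat\psi_p,\widehat\psi_d)$ be a smooth map from the sphere to $[0,1]^2$, equal to $\psi(\theta)$ where $\sigma\ge0$. Set
$$n_{a,0}=0,\qquad n_{a,i}(z)=\chi_i(|y|)\,\widehat\psi_a(y/|y|),\quad i=1,2.\tag{12}$$
These functions are smooth and bounded together with their derivatives, because $\chi_i$ has compact support in $(0,\infty)$.

**Programs.** A *program* consists of:

- an integer $K\ge1$;
- finitely many disjoint closed arcs $I_j\subset\mathbb T$, of length at most $1/2$, with endpoints in $2\pi\mathbb Q$;
- for each $j$, a word $(e_{j,1},\dots,e_{j,K})$ with letters in $\{0,1\}^2$.

For a given program, choose closed intervals $P_{j,k}\subset(4\pi(k-1),4\pi k)$ of length $1/2$ such that
$$\psi(u+\xi)=e_{j,k}\quad\text{for }u\in P_{j,k},\ \xi\in I_j.\tag{13}$$
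This is possible because $P_{j,k}+I_j$ has length at most $1$. Then choose a smooth function $b:\mathbb R\times\mathbb T\to[0,1]$, with support in $(0,4\pi K)\times\mathbb T$, such that
$$\{b=1\}=\bigcup_{j,k}P_{j,k}\times I_j.$$

There are countably many programs. Let $(K_m,b_m)_{m\ge1}$ be a sequence in which the pair $(K,b)$ of each program occurs infinitely often. Choose $\sigma_m\in2\pi\mathbb N$ with
$$\sigma_m\ge\max\big(10\pi K_m,\ \|b_m\|_{C^m}\big),\qquad\sigma_{m+1}\ge2\sigma_m.$$
Define
$$E(\sigma,\xi)=\sigma^2+\sum_{m\ge1}b_m(\sigma-\sigma_m,\xi)\,(2\sigma_m^2-\sigma^2),\qquad s(\sigma,\xi)=\int_0^\sigma e^{E(u,\xi)}\,du.$$
The $m$th term of the sum is supported where $\sigma\in[\sigma_m,7\sigma_m/5]$. These intervals are disjoint, and $2\sigma_m^2-\sigma^2\ge\sigma_m^2/25$ on the $m$th one. Consequently
$$\sigma^2\le E\le2\sigma^2,\qquad E\le\sigma_m^2\ \text{ for }0\le\sigma\le\sigma_m.\tag{14}$$
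Since $\|b_m\|_{C^m}\le\sigma_m$, each partial derivative of $E$ is bounded by a polynomial in $|\sigma|$.

**The maps of the sphere.** The pair $(s,\xi)\in\mathbb R\times\mathbb T$ is another coordinate system on each open hemisphere minus its pole. In these coordinates, set
$$\Theta_\tau(s,\xi)=\big(s+\tau,\ \xi+\tau e^{-s^2}\big),\tag{15}$$
and let $\Theta_\tau$ fix the equator and the poles.

We check that this family is smooth on the whole sphere. It is the composition of the time-$\tau$ flows of two vector fields, which in the coordinates $(\sigma,\xi)$ read
$$e^{-s^2}\big(\partial_\xi-e^{-E}(\partial_\xi s)\,\partial_\sigma\big)\qquad\text{and}\qquad e^{-E}\partial_\sigma.$$
Every partial derivative of $s$ is $O(e^{3\sigma^2})$, while $|s|\ge e^{(|\sigma|-1)^2}$ for $|\sigma|\ge1$. With (14), this shows that the coefficients of both fields, and all their derivatives, are $O(e^{-k|\sigma|})$ for every $k$.

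The distance to the pole or to the equator is of order $e^{-|\sigma|}$. Passing to smooth charts of the sphere multiplies a derivative of given order by at most a fixed power of $e^{|\sigma|}$. Both fields therefore extend by $0$ to $C^\infty$ fields on the sphere, and $(\Theta_\tau)$ is jointly smooth.

Relations (11), (12) and (15) define a regular kernel of $\mathcal K(\gamma_*,L)$ that depends only on $(\gamma_*,\rho,L)$. From now on, $z_0\notin\mathcal Z$ and $\Lambda_\rho(w_0)>0$.

### 6.2. The Random Choice of a Spiral

Let $T_n$ be the time of the $n$th spike of either type, with $T_0=0$, and put $A_n=A(T_n)$. Let $(s_n,\xi_n)$ be the coordinates of the direction of $Y(T_n)$, with $\xi_n$ lifted to $\mathbb R$. With $\tau_n=\delta(A_n-A_{n-1})$, we have
$$s_n=s_{n-1}+\tau_n=s_0+\delta A_n,\qquad\xi_n=\xi_{n-1}+\tau_ne^{-s_{n-1}^2}.\tag{16}$$

The $\tau_n$ are non-negative and bounded by a constant. So the sum of the $\tau_k$ for which $s_{k-1}$ lies in a given unit interval is bounded by a constant. Summing over the intervals $[s_n+j,s_n+j+1)$, $j\ge0$, we obtain, for every $\varepsilon$,
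$$\sup_{k\ge n}|\xi_k-\xi_n|\le Ce^{-s_n^2}\qquad\text{whenever }s_n\ge0.\tag{17}$$

**Lemma 10.** *For $\varepsilon=0$, the sequence $(\xi_n)$ converges almost surely, and the law of its limit $\xi_\infty$ has no atom. If $\varepsilon_m\to0$ and $(\xi_k^m)_k$ is the corresponding sequence for the parameter $\varepsilon_m$, then*
$$\lim_{n\to\infty}\limsup_{m\to\infty}\ \sup_{k\ge n}|\xi_k^m-\xi_\infty|=0\quad\text{almost surely.}\tag{18}$$

*Proof.* Let $\varepsilon=0$. By Lemmas 8 and 9, $A(t)/t\to\Lambda_\rho(w_0)$ almost surely. Hence
$$\frac{s_n}n\longrightarrow2c_1,\qquad\text{where }c_1=\frac{\delta\Lambda_\rho(w_0)}{2(\lambda+\nu(w_0))}>0.$$
By (17), $(\xi_n)$ converges. By Lemma 6(ii), for fixed $n$ and large $m$, the systems with parameters $\varepsilon_m$ and $0$ have the same first $n$ spikes. They then have the same $(s_n,\xi_n)$, and (17), applied to both systems, gives (18).

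To exclude atoms, we show that an atom would make infinitely many spike times predictable with exponential precision. Fix $x\in\mathbb R$, and put
$$\widetilde\tau_n=(x-\xi_{n-1})e^{s_{n-1}^2}.$$
This variable is $\mathcal F_{T_{n-1}}$-measurable. Almost surely, infinitely many $n$ satisfy $\tau_n\ge c_1$, $s_{n-1}\ge c_1n$ and $T_{n-1}\ge t_0$. For these $n$, on the event $\{\xi_\infty=x\}$, Relations (16) and (17) give
$$|\widetilde\tau_n-\tau_n|=|x-\xi_n|\,e^{s_{n-1}^2}\le Ce^{-(s_n^2-s_{n-1}^2)}\le Ce^{-2c_1^2n}.$$
So, on $\{\xi_\infty=x\}$, infinitely many of the events
$$B_n=\big\{T_{n-1}\ge t_0,\ \tau_n\ge c_1,\ |\tau_n-\widetilde\tau_n|\le Ce^{-2c_1^2n}\big\}$$
occur.

If $T_{n-1}\ge t_0$ and the $n$th spike has type $i$, then $R(T_{n-1})\le1$ and
$$\tau_n=\delta\ln\rho_i\cdot\kappa\big(R(T_{n-1})e^{-\gamma_*(T_n-T_{n-1})}\big).$$
This is a non-increasing function of $T_n$. Where it is at least $c_1$, its derivative is at most $-c$, because $\kappa'>0$ on $(r_0,1]$. Thus $B_n$ confines $T_n$ to at most two $\mathcal F_{T_{n-1}}$-measurable intervals, each of length at most $Ce^{-2c_1^2n}$.

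Each spike increases $|X|$ by at most $\max(\overline w,c_g)$. So the conditional density of $T_n$ given $\mathcal F_{T_{n-1}}$ is at most
$$\lambda+C_\beta(1+|X(T_{n-1})|)\le Cn.$$
Hence $\mathbb P(B_n)\le Cne^{-2c_1^2n}$, and the Borel–Cantelli lemma gives $\mathbb P(\xi_\infty=x)=0$. ∎

The image of $\xi_\infty$ in $\mathbb T$ has no atom either, since each point of $\mathbb T$ has countably many lifts.

### 6.3. The Inputs of the Slow Variables

For $\varepsilon>0$, define a random element $f^\varepsilon$ of $\mathbb F$ by its derivative. On $[\varepsilon A_{n-1},\varepsilon A_n)$, this derivative is $\widehat\psi(s_{n-1},\xi_{n-1})$. If $A_\infty=\lim A_n$ is finite, then $(\xi_n)$ converges by (16), and we let the derivative at $x\ge\varepsilon A_\infty$ be $\widehat\psi(s_0+\delta x/\varepsilon,\lim\xi_n)$. By (12),
$$\varepsilon\Gamma_a((0,t/\varepsilon])=f_a^\varepsilon\big(\varepsilon A(t/\varepsilon)\big).\tag{19}$$

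**Lemma 11.** *Every probability distribution on $\mathbb F$ is a limit point of the laws of $f^\varepsilon$ as $\varepsilon\to0$.*

*Proof.* Fix a program, with its function $b$, and a number $h>0$. Let $f^{(j)}$ be the function on $[0,Kh]$ that vanishes at $0$ and has derivative $e_{j,k}$ on $((k-1)h,kh)$. Let $m\to\infty$ along the indices at which this program occurs, and set
$$\varepsilon_m=2\delta h\,e^{-2\sigma_m^2}.$$
We claim that, almost surely on the event $\{\xi_\infty\in I_j\}$,
$$f^{\varepsilon_m}\longrightarrow f^{(j)}\quad\text{uniformly on }[0,Kh].\tag{20}$$

For $\xi\in I_j$ and $u\in[0,4\pi K]$,
$$\frac{\varepsilon_m}\delta\,s(\sigma_m+u,\xi)=2he^{-2\sigma_m^2}s(\sigma_m,\xi)+2h\int_0^ue^{-(1-b(v,\xi))(2\sigma_m^2-(\sigma_m+v)^2)}\,dv.$$
By (14), the first term is at most $2h\sigma_me^{-\sigma_m^2}$. The integrand is at most $1$, and it equals $1$ for $v\in\bigcup_kP_{j,k}$. It tends to $0$ uniformly for $\xi\in I_j$ and $v$ in a compact subset of $[0,4\pi K]$ disjoint from this union, because $b<1$ there. Therefore, uniformly in $u$ and in $\xi\in I_j$,
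$$\frac{\varepsilon_m}\delta\,s(\sigma_m+u,\xi)\longrightarrow2h\,\mathrm{Leb}\Big([0,u]\cap\bigcup_kP_{j,k}\Big).\tag{21}$$
At the two endpoints of $P_{j,k}$, the limits are $(k-1)h$ and $kh$.

Almost surely on $\{\xi_\infty\in I_j\}$, the point $\xi_\infty$ is interior to $I_j$. By (18), there is then $n_0$ such that, for large $m$, all the $\xi_n^m$ with $n\ge n_0$ lie in $I_j$.

Fix $x\in((k-1)h,kh)$. For large $m$ we have $x\ge\varepsilon_mA_{n_0}$, since $A_{n_0}\le Cn_0$. So the derivative of $f^{\varepsilon_m}$ at $x$ is $\widehat\psi(s,\xi)$ for some $\xi\in I_j$ and some $s$ with $|\varepsilon_ms/\delta-x|\le C\varepsilon_m$. By (21) and the monotonicity of $s(\cdot,\xi)$, the coordinate $\sigma$ of this point lies in $\sigma_m+P_{j,k}$ for large $m$. As $\sigma_m\in2\pi\mathbb N$, Relation (13) shows that the derivative equals $e_{j,k}$. Dominated convergence proves (20).

Now take a finitely supported distribution $\sum_rp_r\delta_{\varphi^r}$ on $\mathbb F$, and $\eta>0$. To $\varphi^r$ associate the word whose $k$th letter has coordinates
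$$\lfloor\varphi^r_a(kh)/h\rfloor-\lfloor\varphi^r_a((k-1)h)/h\rfloor\in\{0,1\},\qquad a\in\{p,d\}.$$
Choose $h$ small and $Kh$ large. Then any element of $\mathbb F$ that agrees on $[0,Kh]$ with the function defined by this word is at distance less than $\eta$ from $\varphi^r$.

Since $\xi_\infty$ has no atom, we can find finitely many disjoint arcs, of the kind allowed in a program, and divide them into groups whose probabilities $p_r'$ satisfy $\sum_r|p_r'-p_r|<\eta$. Give the word of $\varphi^r$ to every arc of the $r$th group. This defines a program. By (20), along its sequence $(\varepsilon_m)$, the law of $f^{\varepsilon_m}$ is eventually within Prokhorov distance $3\eta$ of $\sum_rp_r\delta_{\varphi^r}$.

Finitely supported distributions are dense and $\eta$ is arbitrary, so the lemma follows. ∎

### 6.4. Proof of Theorem 5

The process $X^w$ has a unique invariant distribution for every $w\in K_W$, so Lemma 7(ii) applies with $V=X$ and $G=\beta$. After compensation of the spikes, it gives
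$$\varepsilon S_\rho(t/\varepsilon)-\int_0^t\Lambda_\rho(W_\varepsilon(u))\,du\longrightarrow0$$
in probability, locally uniformly in $t$. By Lemma 9 and (19), and since the $f_a^\varepsilon$ are $1$-Lipschitz,
$$\varepsilon\Gamma_a((0,t/\varepsilon])-f_a^\varepsilon\Big(\max_{s\le t}\int_0^s\Lambda_\rho(W_\varepsilon(u))\,du\Big)\longrightarrow0$$
in the same sense.

The second term is Lipschitz in $t$, with a deterministic constant. By (3) and the compactness of $\mathbb F$, the pairs $(f^\varepsilon,Q_\varepsilon)$ are therefore tight, with continuous limit points. If $(F,q)$ is a limit point, passing to the limit in (3) shows that $q$ solves (5) with $f=F$. By Lemma 13, $q=q^F$ almost surely. Every limit point of $(Q_\varepsilon)$ thus has the announced form.

Conversely, take any distribution on $\mathbb F$. By Lemma 11, it is the limit of the laws of $f^\varepsilon$ along some sequence $\varepsilon\to0$. Along a further subsequence the pairs converge, and $Q_\varepsilon$ converges to $q^F$, where $F$ has this distribution. ∎

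## Appendix A. Regularity of the Firing Rate

The functions $\beta$ and $g$ are only assumed continuous. We show, by the standard method of the Poisson equation, that $\nu$ is still regular enough for (5) to be well posed. Let $\varpi(h)=h\big(1+\max(0,\ln(1/h))\big)$, with $\varpi(0)=0$.

**Lemma 12.** *There is a constant $C$ such that $|\nu(w')-\nu(w)|\le C\varpi(|w'-w|)$ for all $w,w'\in K_W$.*

*Proof.* All constants below are uniform in $w$ and $w'$. By Lemma 7(i), the distributions $\pi_w$ have uniformly bounded moments. By (9) and Lemma 6, the function
$$\varphi(x)=\int_0^\infty\big(P_t^w\beta(x)-\nu(w)\big)\,dt$$
is continuous, and $|\varphi(x)|\le C(1+|x|)$. As $t\downarrow0$,
$$P_t^w\varphi(x)=\varphi(x)-t(\beta(x)-\nu(w))+o(t).$$
Conditioning on the number of spikes in $[0,t]$ gives a second expansion,
$$P_t^w\varphi(x)=\varphi(xe^{-t})+t\,\mathcal J_w\varphi(x)+o(t),$$
where
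$$\mathcal J_w\varphi(x)=\lambda\big(\varphi(x+w)-\varphi(x)\big)+\beta(x)\big(\varphi(x-g(x))-\varphi(x)\big).$$

Put $G=\beta-\nu(w)+\mathcal J_w\varphi$. This function is continuous, and $|G(x)|\le C(1+x^2)$. The two expansions show that $t\mapsto\varphi(xe^{-t})$ has the continuous right derivative $-G(xe^{-t})$, so it is $C^1$. In particular,
$$|\varphi'(x)|\le C(1+x^2)/|x|,\qquad x\ne0.\tag{22}$$
For the stationary process $X^{w'}$, the increments of $\varphi(X^{w'}(t))$ have mean zero. This gives $\pi_{w'}(\mathcal J_{w'}\varphi-G)=0$, that is,
$$\nu(w')-\nu(w)=\lambda\int\big(\varphi(x+w')-\varphi(x+w)\big)\,\pi_{w'}(dx).\tag{23}$$

Let $r=\frac12\min_{K_W}|w|>0$. Between two spikes, $X$ moves monotonically at speed $|X|$. During such an interval, it spends a time at most $\mathrm{Leb}(B)/r$ in a Borel set $B\subset\{|x|\ge r\}$. Taking expectations over $[0,1]$ yields
$$\pi_{w'}(B)\le(1+\lambda+\nu(w'))\,\mathrm{Leb}(B)/r.$$
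So $\pi_{w'}$ has a bounded density on $\{|x|\ge r\}$, a set that contains $\{|x+w|\le r\}$.

Since $\nu$ is bounded, we may assume that $h=|w'-w|\le r/4$. Split the integral in (23) into three regions.

- The region $|x+w|\le2h$ contributes $O(h)$, since $\varphi$ is locally bounded.
- On $2h<|x+w|\le r$, the integrand is at most $Ch/|x+w|$ in absolute value, by (22). This region contributes $O(\varpi(h))$.
- On $|x+w|>r$, it is at most $Ch(1+x^2)$ in absolute value. This region contributes $O(h)$. ∎

**Lemma 13.** *For each $f\in\mathbb F$, System (5) has a unique continuous solution $q^f$ with values in $\mathbb R_+^2\times K_W$. The map $f\mapsto q^f$ is continuous for locally uniform convergence.*

*Proof.* We work on a bounded time interval. Given a continuous function $w$ with values in $K_W$, the first line of (5) determines non-negative functions $\omega_p,\omega_d$. Their bounds and Lipschitz constants do not depend on $w$ or $f$. By Assumption A(c), the equation $\tilde w'=M(\omega_p,\omega_d,\tilde w)$, $\tilde w(0)=w_0$, then determines a function $\tilde w$ with values in $K_W$ and a uniformly bounded derivative. The map $w\mapsto\tilde w$ is continuous with relatively compact range, so Schauder's theorem gives a solution.

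Let $D(t)$ be the uniform distance on $[0,t]$ between two solutions. The functions $f_a$ and the running maximum are $1$-Lipschitz for the uniform norm, so Lemma 12 gives
$$D(t)\le C\int_0^t\varpi(D(s))\,ds.$$
The function $\varpi$ is non-decreasing and $\int_0^1dh/\varpi(h)=\infty$. By Osgood's lemma, $D\equiv0$.

Finally, if $f_n\to f$, the solutions $q^{f_n}$ are uniformly Lipschitz on bounded intervals. Each of their limit points solves (5) for $f$, and so equals $q^f$. ∎
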